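# INTEGRABLE MULTIPLIERS FOR A PARABOLIC CONTROL PROBLEM WITH POINTWISE FINAL STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the quadratic distributed control problem for the heat equation in which the final state must be nonnegative. Bonnans and Casas obtained for it a multiplier which is a measure. When the control has a positive cost, we show that the multiplier can be taken to be a function. We assume a qualification hypothesis on the control set, and either a slight regularity of the target or an invariance property of that set. For the two examples of Bonnans and Casas, this gives a multiplier in $L^2$ for every target in $L^2$, in every dimension. It is in $L^r$, $2\le r<\infty$, when the target is. We also show that under a negative lower bound the optimal control may be unbounded for smooth targets, and that under two-sided bounds all multipliers may be singular.

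## 1. INTRODUCTION.

Let $K$ be a closed convex subset of $L^2(Q)$, where $Q=\Omega\times]0,T[$, and let $L:L^2(Q)\to L^2(\Omega)$ map the source term of the heat equation to the final state. We are interested in the problem

$$
\min J(u),\qquad u\in K,\quad Lu\ge0, \tag{1.1}
$$

with a quadratic cost $J$. The positive cone of $L^2(\Omega)$ has no interior point, and in dimension $n\ge2$ final states need not be bounded.

For $n\le3$, J.F. Bonnans and E. Casas [2, Theorems 3.1 and 3.2] got round this difficulty by restricting the perturbations of the optimal control. They obtained a multiplier in $L^\infty(\Omega)'$, which restricts to a measure, and a variational inequality valid for regular perturbations. They applied this to $K=\{u\ge\alpha\}$ and to the unit ball of $L^2(Q)$, and derived regularity of the optimal control before the final time.

Multipliers are also measures in the later theory for continuous states (E. Casas [4]) and in its extension to discontinuous states (A. Schiela [10]). C. Christof and B. Vexler [5] improved the regularity of adjoint states and multipliers in a different situation, where a compatible constraint is imposed in the whole cylinder.

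We prove that, for a large class of sets $K$, the constraint can be dualized in $L^2(\Omega)$ itself. More generally, Theorem 3.1 gives a multiplier in $L^{q'}(\Omega)$, where $2\le q<\infty$ and $q'=q/(q-1)$. Its main hypothesis is, roughly, that a control of $K$ can be advanced in time and then completed by a value above any given small function of $L^q(\Omega)$. The theorem also requires a positive control cost, a Slater point, and one of two further conditions, on the target or on $K$.

Both examples of [2] are covered with $q=2$. Sections 4 and 5 give their $L^r$ regularity up to the final time, and treat variable lower bounds and other norms. Section 6 shows that neither $q=\infty$ in Theorem 3.1 nor $r=\infty$ in Theorem 4.1 can be allowed. In particular, the Slater condition alone does not give an integrable multiplier.

The closest idea known to us comes from time-optimal control. There, L. Bonifacius and K. Pieper [1] bound the multipliers of a general convex terminal set by a strengthened invariance (Hamiltonian) condition. Our time shift uses the same mechanism, with a fixed horizon, a rough target, and constraints which may couple different times. Other borrowed ideas are indicated where they occur.

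## 2. THE PROBLEM AND ITS MULTIPLIERS.

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be open, bounded and connected, with $C^\infty$ boundary. The state equation is

$$
\partial_ty-\Delta y=u\ \text{ in }Q,\qquad \partial y/\partial n=0\ \text{ on }\partial\Omega\times]0,T[,\qquad y(\cdot,0)=0 .
$$

We write $|\cdot|_r$ for the norm of $L^r(\Omega)$, $|\cdot|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)_Q$ for those of $L^2(Q)$. Let $A=-\Delta$ with the Neumann condition, and $S(s)=e^{-sA}$.

The kernel $k_s(x,\xi)$ of $S(s)$ is smooth, symmetric and positive, and has integral one in $\xi$. For $0<s\le1$ it satisfies (see [8])

$$
C^{-1}s^{-n/2}e^{-C|x-\xi|^2/s}\le k_s(x,\xi)\le Cs^{-n/2}e^{-|x-\xi|^2/(Cs)}. \tag{2.1}
$$

**Controls will be written as functions of the remaining time $s=T-t$.** Then

$$
Lu=y_u(\cdot,T)=\int_0^TS(s)u(s)\,ds,\qquad (L^*\varphi)(s)=S(s)\varphi .
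$$

The second formula makes sense for measures too. We recall that $L$ is compact from $L^r(Q)$ into $C(\bar\Omega)$ if $r>(n+2)/2$.

Given $y_d\in L^2(\Omega)$, the cost is

$$
J(u)=\frac N2\|u\|^2+\frac12|Lu-y_d|^2 .
$$

Except in Remark 5.1, we suppose that $N>0$. We also assume the Slater condition

$$
\exists\,u_0\in K,\ \exists\,\delta>0:\qquad Lu_0\ge\delta , \tag{2.2}
$$

which follows from hypothesis (3.2) of [2]. Problem (1.1) then has a unique solution $\bar u$, and we put $\bar z=L\bar u$.

Let $Z$ be $C(\bar\Omega)$ or $L^q(\Omega)$, $2\le q<\infty$. A nonnegative $\lambda\in Z'$ is called a *$Z$-multiplier* if

$$
J(\bar u)+\langle\lambda,h\rangle\le J(u)\qquad\text{whenever } u\in K,\ h\in Z,\ h\le Lu . \tag{2.3}
$$

We associate with it $\varphi=y_d-\bar z+\lambda$. Apply (2.3) first to $\bar u$, then to $\bar u+t(u-\bar u)$ with $h=tL(u-\bar u)$ and $t\downarrow0$. This gives

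$$
\begin{aligned}
&\langle\lambda,h\rangle\le0 &&\text{if } h\in Z,\ h\le\bar z,\\
&N(\bar u,u-\bar u)_Q\ge\langle\varphi,L(u-\bar u)\rangle&&\text{if } u\in K,\ L(u-\bar u)\in Z .
\end{aligned}\tag{2.4}
$$

For $Z=C(\bar\Omega)$, these relations contain the optimality conditions of [2, Theorem 3.2], whose measure is $-\lambda$. If $K=\{\alpha\le u\le\beta\}$, with constants $\alpha<\beta\le+\infty$, bounded perturbations in (2.4) give

$$
\bar u=\operatorname{Proj}_{[\alpha,\beta]}(L^*\varphi/N). \tag{2.5}
$$

For $\varepsilon>0$, let $u_\varepsilon$ minimize $J(u)+\frac1{2\varepsilon}|(Lu)^-|^2$ on $K$. Put $z_\varepsilon=Lu_\varepsilon$ and $\lambda_\varepsilon=z_\varepsilon^-/\varepsilon\ge0$.

**Lemma 2.1:** *The quantities $\|u_\varepsilon\|$, $|z_\varepsilon|$ and $|\lambda_\varepsilon|_1$ are bounded. If $(\lambda_\varepsilon)$ is bounded in $Z'$, a $Z$-multiplier exists. In particular, there is always a $C(\bar\Omega)$-multiplier.*

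**Proof:** We have $J(u_\varepsilon)+\frac1{2\varepsilon}|z_\varepsilon^-|^2\le J(\bar u)$. So $u_\varepsilon$ is bounded, its weak cluster points as $\varepsilon\to0$ are admissible, and $J(u_\varepsilon)\to J(\bar u)$.

By its variational inequality, $u_\varepsilon$ minimizes $J(u)-(\lambda_\varepsilon,Lu)$ on $K$. Since $(\lambda_\varepsilon,z_\varepsilon)\le0$,

$$
J(u_\varepsilon)+(\lambda_\varepsilon,Lu)\le J(u)\qquad\forall u\in K .
$$

The choice $u=u_0$ gives $\delta|\lambda_\varepsilon|_1\le J(u_0)$. Replacing $Lu$ by any $h\in Z$ below it, we see that weak* cluster points of $\lambda_\varepsilon$ satisfy (2.3). □

## 3. OPTIMALITY CONDITIONS IN LEBESGUE SPACES.

For $u\in L^2(Q)$, $v\in L^2(\Omega)$ and $0<\tau\le T$, define

$$
\theta_\tau(u,v)(s)=\begin{cases}v,&0<s<\tau,\\ u(s-\tau),&\tau<s<T.\end{cases}
$$

In the original time, $u$ is advanced by $\tau$ and followed by $v$. The new control may leave $K$, so we allow a correction of order $\tau$ towards the Slater point. For a constant $M\ge0$, put

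$$
[w]_\tau=\frac{w+M\tau u_0}{1+M\tau}.
$$

**Hypothesis $(H_q)$:** *There are $u_0,\delta$ as in (2.2), a constant $M\ge0$ and a bounded set $V\subset L^2(\Omega)$ such that:*

*(i) every $h$ with $|h|_q\le\delta$ satisfies $h\le v$ for some $v\in V$;*

*(ii) $[\theta_\tau(u,v)]_\tau\in K$ for all $u\in K$, $v\in V$ and $0<\tau\le T$.*

This hypothesis does not involve $\bar u$.

**Theorem 3.1:** *Let $N>0$ and $2\le q<\infty$. Assume $(H_q)$ and one of the following conditions:*

*(a) $I:=\int_0^{2T}|AS(s)y_d|\,ds<\infty$;*

*(b) $[S(\tau)u]_\tau\in K$ for all $u\in K$ and $0<\tau\le T$, where $S(\tau)$ acts on the variable $x$.*

*Then there exists an $L^q$-multiplier $\lambda\in L^{q'}(\Omega)$.*

*If $q=2$, a control $\bar u\in K$, with $\bar z=L\bar u$, is optimal if and only if some $\lambda\in L^2(\Omega)$ satisfies*

$$
\lambda\ge0,\qquad \bar z\ge0,\qquad \lambda\bar z=0\quad\text{a.e. in }\Omega, \tag{3.1}
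$$

$$
\big(N\bar u-L^*(y_d-\bar z+\lambda),\,u-\bar u\big)_Q\ge0\qquad\forall u\in K. \tag{3.2}
$$

**Remark 3.1:** Condition (a) holds if $y_d\in H^\sigma(\Omega)$ for some $\sigma\in]0,1]$, because then $|AS(s)y_d|\le Cs^{\sigma/2-1}$. Condition (b) holds if $S(\tau)K\subset K$. Invariance conditions of this kind go back to H. Brezis and G. Stampacchia [3].

**Proof of Theorem 3.1:** By Lemma 2.1, we have to bound $|\lambda_\varepsilon|_{q'}$. We drop the index $\varepsilon$ and set $\varphi=y_d-z+\lambda$. The constants $C$ below do not depend on $\varepsilon$, on $\tau\in]0,T]$ or on $v\in V$.

*Step 1: a comparison inequality.* The control $u$ minimizes on $K$ the function

$$
\Lambda(w)=\frac N2\|w\|^2-(\varphi,Lw).
$$

Since $(\lambda,Lu_0)\ge0\ge(\lambda,z)$, we have $\Lambda(u_0)-\Lambda(u)\le C$. If $[w]_\tau\in K$, strong convexity and convexity give

$$
\Lambda(u)+\frac N2\|[w]_\tau-u\|^2\le\Lambda([w]_\tau)\le\frac{\Lambda(w)+M\tau\Lambda(u_0)}{1+M\tau}.
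$$

Therefore

$$
\frac N2\|[w]_\tau-u\|^2\le\Lambda(w)-\Lambda(u)+C\tau. \tag{3.3}
$$

Next, $S(\tau)$ is a contraction which preserves positivity, so

$$
\varepsilon(\lambda,z-S(\tau)z)=-|z^-|^2+(z^-,S(\tau)z^-)-(z^-,S(\tau)z^+)\le0 .
$$

As $(z,z-S(\tau)z)\ge0$, it follows that

$$
(\varphi,z-S(\tau)z)\le\Phi(\tau):=(y_d,z-S(\tau)z). \tag{3.4}
$$

*Step 2: the shift.* Let $w=\theta_\tau(u,v)$ with $v\in V$. Then

$$
Lw=\int_0^\tau S(s)v\,ds+S(\tau)z-\int_{T-\tau}^TS(s+\tau)u(s)\,ds,
$$

and hence

$$
\begin{aligned}
\Lambda(w)-\Lambda(u)={}&\frac{N\tau}2|v|^2-\int_0^\tau(\varphi,S(s)v)\,ds+(\varphi,z-S(\tau)z)\\
&+\int_{T-\tau}^T\Big((S(s+\tau)\varphi,u(s))-\frac N2|u(s)|^2\Big)ds .
\end{aligned}
$$

In the last integral $s+\tau\ge T$, so $|S(s+\tau)\varphi|\le C|\varphi|_1\le C$. By Young's inequality, that integral is at most $C\tau$. Moreover,

$$
\int_0^\tau|[w]_\tau|^2ds\le\tau|v|^2+M\tau\|u_0\|^2 .
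$$

With (3.3) and (3.4) we obtain

$$
\frac N4\int_0^\tau|u(s)|^2ds+\int_0^\tau(\lambda,S(s)v)\,ds\le C\tau+\Phi(\tau). \tag{3.5}
$$

*Step 3: we have $\Phi(\tau)\le C\tau$.* Suppose first that (a) holds. Put

$$
m(\tau)=\sup_{\tau\le\sigma\le T}\frac1\sigma\int_0^\sigma|u(s)|^2ds<\infty,\qquad g(s)=\int_s^{s+\tau}|AS(\sigma)y_d|\,d\sigma .
$$

The function $g$ is nonincreasing, $g\le I$, and $\int_0^Tg\le\tau I$. On $]0,T[$, the function $\min(g,g(\tau))$ is a positive superposition of indicators of intervals $]0,\sigma[$ with $\tau\le\sigma\le T$. Consequently

$$
\Phi(\tau)\le\int_0^Tg|u|\,ds\le I\int_0^\tau|u|\,ds+\int_0^T\min(g,g(\tau))|u|\,ds\le2I\tau\sqrt{m(\tau)} .
$$

By (i), $V$ contains some $v\ge0$. Write (3.5) for this $v$, with each $\sigma\in[\tau,T]$ in place of $\tau$. Since $m$ is nonincreasing, we get $\frac N4m(\tau)\le C+2I\sqrt{m(\tau)}$. So $m(\tau)\le C$, as required.

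Suppose now that (b) holds. Consider the nonnegative quadratic form $E(w)=(w,w-S(\tau)w)_Q$. From (3.3) with $w=S(\tau)u$, and (3.4),

$$
\frac N2E(u)\le\frac N2\big(\|u\|^2-\|S(\tau)u\|^2\big)\le\Phi(\tau)+C\tau .
$$

The spectral theorem gives

$$
E(L^*y_d)\le\tau\int_0^T|A^{1/2}S(s)y_d|^2ds\le\frac\tau2|y_d|^2.
$$

As $\Phi(\tau)=(L^*y_d,u-S(\tau)u)_Q$, the Cauchy–Schwarz inequality for $E$ yields $\Phi(\tau)^2\le C\tau(\Phi(\tau)+C\tau)$. The claim follows again.

*Step 4: conclusion.* Divide (3.5) by $\tau$ and let $\tau\to0$, with $\varepsilon$ fixed. We get $(\lambda,v)\le C$ for all $v\in V$. Since $\lambda\ge0$, condition (i) gives $\delta|\lambda|_{q'}\le C$.

If $q=2$, then (2.4) implies (3.1), by taking $h=\bar z$, and it implies (3.2). The sufficiency of (3.1)–(3.2) follows from convexity. □

## 4. THE CASE OF A LOWER BOUND ON THE CONTROL.

We take

$$
K=\{u\in L^2(Q);\ u\ge\alpha\}. \tag{4.1}
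$$

**Lemma 4.1:** *Let $\alpha\in C([0,T];L^2(\Omega))$ satisfy $|\alpha(x,s)-\alpha(x,s')|\le\ell(x)|s-s'|$ for some $\ell\in L^2(\Omega)$. Then $(H_2)$ holds. If $\alpha$ is constant, (b) holds too.*

**Proof:** Let $a(x)=|\alpha(x,0)|+T\ell(x)$. Choose $u_0=a+\ell+1$, $\delta=T$, $M=1$ and $V=\{a+h^+;\ |h|\le\delta\}$. Then (2.2) and (i) are clear. Condition (ii) follows from $\theta_\tau(u,v)\ge\alpha-\tau\ell$ and $u_0\ge\alpha+\ell$. For constant $\alpha$, we have $S(\tau)K\subset K$. □

To go beyond $L^2$, we derive an elliptic equation for the final state. The term $D$ below is a conditional expectation of a local time, like those studied by R.F. Gundy [7] for harmonic functions. We estimate it by the argument of the Garsia–Neveu lemma [6, Ch. VI], which we reproduce.

**Lemma 4.2:** *Let $\psi\in L^2(\Omega)$, $w(s)=S(s)\psi$ and $\zeta=L(w^+)$. Then $\zeta$ is in the domain of $A$, and*

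$$
2A\zeta=\psi^+-S(T)w^+(T)-D, \tag{4.2}
$$

*where $D\ge0$ and $|D|_r\le r|\psi^-|_r$ for $2\le r<\infty$.*

**Proof:** Let $\tau=T/m$ and $w_j=w(j\tau)$. The functions

$$
d_j=S(\tau)w_j^+-w_{j+1}^+=S(\tau)w_j^--w_{j+1}^-
$$

are bounded and nonnegative. Set

$$
D_\tau=\sum_{j=0}^{m-1}S((j+1)\tau)d_j=\psi^+-S(T)w^+(T)+(S(2\tau)-1)\sum_{j=0}^{m-1}S(j\tau)w_j^+ . \tag{4.3}
$$

Let $X_0,\dots,X_m$ be the reversible Markov chain with kernel $k_\tau$ and uniform marginals on $\Omega$. Define

$$
\mathcal F_i=\sigma(X_i,\dots,X_m),\qquad a_j=d_j(X_{j+1}),\qquad B_i=\sum_{j=i}^{m-1}a_j,\qquad B_m=0.
$$

Then $D_\tau(X_0)=\mathbb E[B_0|X_0]$, and $B_i$ is $\mathcal F_{i+1}$-measurable. The second expression of $d_j$ gives a telescoping sum:

$$
\mathbb E\Big[\sum_{j\le i}a_j\Big|\mathcal F_{i+1}\Big]=\big(S((i+1)\tau)\psi^--w_{i+1}^-\big)(X_{i+1})\le\mathbb E[\psi^-(X_0)|\mathcal F_{i+1}].
$$

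On the other hand,

$$
B_0^r\le r\sum_ja_jB_j^{r-1}=r\sum_i\big(B_i^{r-1}-B_{i+1}^{r-1}\big)\sum_{j\le i}a_j .
$$

Taking expectations, $\mathbb EB_0^r\le r\,\mathbb E[\psi^-(X_0)B_0^{r-1}]$. The inequalities of Hölder and Jensen give $|D_\tau|_r\le r|\psi^-|_r$.

Let $D$ be a weak cluster point of $D_\tau$ in $L^2(\Omega)$ as $m\to\infty$. It is nonnegative and obeys the same bounds. The Riemann sums $\tau\sum_jS(j\tau)w_j^+$ tend to $\zeta$ in $L^2(\Omega)$. Testing (4.3) with $\eta$ in the domain of $A$, we find

$$
2(\zeta,A\eta)=(\psi^+-S(T)w^+(T)-D,\eta).
$$

As $A$ is self-adjoint, the lemma follows. □

**Theorem 4.1:** *Let $K$ be given by (4.1) with a constant $\alpha<0$, and let $y_d\in L^2(\Omega)$. There is exactly one $C(\bar\Omega)$-multiplier $\lambda$, and it belongs to $L^2(\Omega)$. If $y_d\in L^r(\Omega)$, $2\le r<\infty$, then*

$$
|\lambda|_r+\|\bar z\|_{W^{2,r}(\Omega)}+\|\bar u\|_{C([0,T];L^r(\Omega))}\le C(\Omega,T,N,r)\,|y_d|_r . \tag{4.4}
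$$

*If $y_d$ is bounded, then $e^{c\lambda}\in L^1(\Omega)$ for some $c>0$, and $|\bar u(s)|_\infty\le C(1+\log(T/s))$.*

**Proof:** Theorem 3.1 and Lemma 4.1 provide $\lambda\in L^2(\Omega)$. Every $C(\bar\Omega)$-multiplier satisfies (2.5), and $\bar u\not\equiv\alpha$ since $\alpha<0$. So, if $\mu$ is the difference of two multipliers, $L^*\mu$ vanishes on a nonempty open subset of $Q$. By analyticity in $x$, $S(s)\mu=0$ for some $s$. Then $\mu$ annihilates the eigenfunctions of $A$, whose span is dense in $C(\bar\Omega)$. Thus $\mu=0$.

From $J(\bar u)\le J(0)$ we get $\|\bar u\|+|\bar z|\le C|y_d|$. Integrating $L^*\varphi\le N\bar u$ over $Q$ bounds $|\lambda|_1$, so that $|\varphi|_1\le C|y_d|$.

Apply Lemma 4.2 to $\psi=\varphi-N\alpha$. By (2.5), $N(\bar u-\alpha)=w^+$, and (4.2) becomes

$$
2NA\bar z=\max(N\alpha,\varphi)-e-D,\qquad e=S(T)\max(N\alpha,S(T)\varphi). \tag{4.5}
$$

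Here $|e|_\infty\le C|y_d|$. Since $\psi\ge y_d-\bar z$, we also have $|D|_\rho\le\rho|y_d-\bar z|_\rho$ for $2\le\rho<\infty$.

As $\bar z\in H^2(\Omega)$, $A\bar z$ vanishes a.e. on $\{\bar z=0\}$. Outside this set $\lambda=0$. Hence (4.5) gives an inequality of Lewy–Stampacchia type [9]:

$$
0\le\lambda\le(e+D-y_d)^+ .
$$

It follows that

$$
|\lambda|_\rho+|\varphi|_\rho+|A\bar z|_\rho\le C\rho\,(|y_d|_\rho+|\bar z|_\rho), \tag{4.6}
$$

with $C$ independent of $\rho$. By elliptic regularity, a bound of $\bar z$ in $L^\rho$, $\rho\le r$, thus yields a bound in $W^{2,\rho}$. Starting from $\rho=2$ and using the Sobolev embedding, we reach $\rho=r$ in finitely many steps. With (2.5), this proves (4.4).

If $y_d$ is bounded, so is $\bar z$, and (4.6) gives $|\lambda|_\rho\le C\rho$ for all $\rho\ge2$. Summing the exponential series, we get $e^{c\lambda}\in L^1(\Omega)$ for small $c$. Finally, $e^{cS(s)\lambda}\le S(s)e^{c\lambda}\le Cs^{-n/2}$ on $]0,T]$, which gives the bound on $\bar u$. □

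The exponent $r$ cannot be raised: if $y_d\le0$, then $\bar u=0$ and $\lambda=-y_d$.

## 5. CONSTRAINTS ON A NORM OF THE CONTROL.

For $1\le\rho<\infty$, consider the subsets of $L^2(Q)$

$$
\{\|u\|_{L^\rho(Q)}\le1\},\qquad\{|u(s)|_\rho\le1\ \text{for a.e. }s\}. \tag{5.1}
$$

**Theorem 5.1:** *Let $K$ be one of the sets (5.1), possibly intersected with $\{u\ge\alpha\}$ for a constant $\alpha\le0$. Let $q=\max(2,\rho)$. For every $y_d\in L^2(\Omega)$ there is an $L^q$-multiplier $\lambda\in L^{q'}(\Omega)$.*

**Proof:** Let $u_0$ be a positive constant for which both norms in (5.1) are at most $1/2$. Let $V=\{h^+;\ |h|_q\le\delta\}$, with $\delta\le Tu_0$ so small that $|v|_\rho\le1$ on $V$.

The shift preserves the second set in (5.1), as well as the lower bound. For the first set, $\|\theta_\tau(u,v)\|_{L^\rho(Q)}\le1+\tau$. Thus (ii) holds with $M=2$ in all cases. Since $S(\tau)K\subset K$, Theorem 3.1 applies. □

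**Theorem 5.2:** *Let $K$ be the unit ball of $L^2(Q)$, and let $y_d\in L^r(\Omega)$, $2\le r\le\infty$. Then every $L^2$-multiplier is in $L^r(\Omega)$, and $\bar u\in L^\infty(0,T;L^r(\Omega))$.*

**Proof:** By (3.2), $(N+\kappa)\bar u=L^*\varphi$ for some $\kappa\ge0$. Since $2ALL^*=1-S(2T)$, we have $\bar z\in H^2(\Omega)$ and

$$
2(N+\kappa)A\bar z+\bar z=y_d+\lambda-S(2T)\varphi .
$$

Therefore $\lambda=1_{\{\bar z=0\}}(S(2T)\varphi-y_d)\in L^r(\Omega)$. The resolvent of $A$ preserves $L^r(\Omega)$, so $\bar z$ and $\varphi$ belong to this space, and the assertion on $\bar u$ follows. □

**Remark 5.1:** For the unit ball of $L^2(Q)$, and for (4.1) with a constant $\alpha\le0$, every solution satisfies (3.1)–(3.2) with $\lambda\in L^2(\Omega)$ even if $N=0$.

Indeed, $\tau^{-1}L(1_{]0,\tau[}h)\to h$ as $\tau\to0$, so the final states of nonnegative controls are dense in the positive cone. In case (4.1) this forces $\bar z=y_d^+$, and we take $\lambda=y_d^-$.

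For the ball, the admissible control $0$ is interior, so the norm constraint has a scalar multiplier $\kappa\ge0$. If $\kappa=0$, we argue as before. If $\kappa>0$, then $\|\bar u\|=1$, and $\bar u$ solves (1.1) with $N=\kappa$ and $K=L^2(Q)$. Theorem 3.1 gives (3.1) and $L^*\varphi=\kappa\bar u$, which implies (3.2) for the original problem.

## 6. UNBOUNDED AND SINGULAR MULTIPLIERS.

In this section $K=\{\alpha\le u\le\beta\}$, with constants $\alpha<0<\beta\le+\infty$, and $P=\operatorname{Proj}_{[\alpha,\beta]}$. Both counterexamples rest on the following construction.

**Lemma 6.1:** *Let $\varphi_0\in C(\bar\Omega)$ be such that $z_0=LP(L^*\varphi_0/N)$ is not constant and has minimum $0$. Let $\mathcal I$ be an open interval containing the values of $\varphi_0$ on $\{z_0=0\}$. Then, for $y_d$ in a nonempty open subset of $C(\bar\Omega)$, zero is not a multiplier, $\bar z\not\equiv0$, and $y_d$ takes its values in $\mathcal I$ on $\{\bar z=0\}$.*

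**Proof:** For $\eta\ge0$, the control $u^\eta=P((L^*\varphi_0-\eta)/N)$ minimizes $J$ on $K$ for the target $y^\eta=\varphi_0-\eta+Lu^\eta$. In particular, $\bar z=z_0$ for the target $y^0$.

By strong convexity, $y_d\mapsto\bar u$ is continuous for the $L^2$ norms. Targets bounded in $C(\bar\Omega)$ give final states in a compact subset of $C(\bar\Omega)$. This follows from (4.4) if $\beta=\infty$, and from the compactness of $L$ otherwise. So $y_d\mapsto\bar z$ is continuous in $C(\bar\Omega)$, and the last two properties hold near $y^0$.

For $\eta>0$ we have $u^\eta\le u^0$. These controls differ, because $u^0$ is continuous and not constant. Hence $Lu^\eta<z_0$ everywhere, and $u^\eta$ violates the state constraint. So does the minimizer of $J$ on $K$ for all targets near $y^\eta$, and for these zero is not a multiplier. It remains to take $\eta$ small. □

Given a function $\psi$, call a ball *mixed* if it meets both $\{\psi>0\}$ and $\{\psi<0\}$ in positive measure.

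**Lemma 6.2:** *With the notation of Lemma 4.2, let $\psi$ be bounded.*

*(i) If $\psi^+\ne0$, then $S(T)w^+(T)+D$ has a positive essential infimum.*

*(ii) If $\omega\subset\Omega$ is a mixed ball and $|\psi(x)|\ge\gamma>0$ a.e. in $\omega$, then $D$ is not essentially bounded on $\omega\cap\{\psi>0\}$.*

**Proof:** *Step 1: representation of $D$.* Approximate $t^+$ uniformly by smooth convex functions $f_i$, with $f_i''$ supported in $[-1/i,1/i]$. We have

$$
(\Delta-\partial_s)f_i(w)=f_i''(w)|\nabla w|^2\ge0.
$$

The mass of this function on $\bar\Omega\times[a,b]$ tends to $\int_\Omega(w^+(a)-w^+(b))$, which is continuous in $a$ and $b$. A subsequence therefore converges to a measure $\nu\ge0$ on $\bar\Omega\times]0,\infty[$ which charges no time slice and is carried by $\{w=0\}$. For smooth $\eta$ with zero normal derivative,

$$
\int_{a<s<b}\eta\,d\nu=(w^+(a),\eta(a))-(w^+(b),\eta(b))+\int_a^b(w^+,\partial_s\eta+\Delta\eta)\,ds. \tag{6.1}
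$$

Put $G_{a,b}(x)=\int_{a<s<b}k_s(x,\xi)\,d\nu(\xi,s)$, a continuous function if $a>0$. With $\eta=k_s(x,\cdot)$, (6.1) reads

$$
G_{a,T}=S(a)w^+(a)-S(T)w^+(T)-2A\int_a^TS(s)w^+(s)\,ds .
$$

Letting $a\downarrow0$ in the sense of distributions gives $D=G_{0,T}$ a.e. If $\psi^+\ne0$, then either $w^+(T)\ne0$ or $\nu$ charges $\{s<T\}$. This proves (i).

The choice $\eta=k_{t-s}(x,\cdot)$, with $t>b$, gives

$$
\int_{0<s<b}k_{t-s}(x,\xi)\,d\nu=S(t-b)\min\big(S(b)\psi^+,S(b)\psi^-\big)(x)\le|\psi|_\infty . \tag{6.2}
$$

*Step 2: a lower bound at small scales.* Let $F$ be the relatively closed set of points of $\omega$ around which all small balls are mixed. By connectedness, every mixed ball contained in $\omega$ meets $F$.

We claim that there is $c_1>0$ with the following property: for every open $O\subset\omega$ meeting $F$, and every $b>0$, some $x\in O\cap F$ satisfies $G_{0,b}(x)>c_1$.

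Take a mixed ball with closure in $O$. By the Lebesgue density theorem and continuity, for every small $\rho$ it contains a point $x_0$ such that $\psi>0$ on exactly half of $B(x_0,\rho)$. The constants below do not depend on $O$, $b$ or $\rho$.

For $x=x_0$ and the times $\rho^2<2\rho^2$, the integral in (6.2) is at least $c>0$, by (2.1). Again by (2.1), there is a fixed $\Theta>2$ such that

$$
k_{2\rho^2-s}(x_0,\xi)\le Ce^{-cR^2}k_{\Theta\rho^2-s}(x_0,\xi)\qquad\text{if } s<\rho^2,\ |\xi-x_0|\ge R\rho .
$$

By the upper bound in (6.2), this region contributes less than half of the integral when $R$ is large. Hence

$$
\nu(\Pi)\ge c\rho^n,\qquad \Pi=B(x_0,R\rho)\times]0,\rho^2[ .
$$

Let $(\xi,s)\in\Pi$ with $w(\xi,s)=0$. If $R$ was chosen large enough in terms of $\gamma/|\psi|_\infty$, the upper bound in (2.1) forces $B(\xi,R\sqrt s)$ to be mixed. Thus $\operatorname{dist}(\xi,F)\le R\sqrt s$.

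Let $\pi(y)$ be a measurable choice of a point of $\bar F$ nearest to $y$. If $|y-\xi|<\sqrt s$, then $|\pi(y)-\xi|\le(R+2)\sqrt s$. So, with $B'=B(x_0,(R+1)\rho)$,

$$
\int_{B'}k_s(\pi(y),\xi)\,dy\ge c .
$$

Integrating against $\nu$ on $\Pi$ gives $\int_{B'}G_{0,\rho^2}(\pi(y))\,dy\ge c\rho^n$. For small $\rho$ we have $\pi(B')\subset O\cap F$ and $\rho^2<b$, and the claim follows.

*Step 3: iteration.* In the claim, we can choose $a\in]0,b[$ such that $G_{a,b}>c_1$ on a neighbourhood $O'\subset O$ of $x$. We then apply the claim to $(O',a)$, and continue. Starting from $(\omega,T)$, after $m$ steps we have $D\ge mc_1$ a.e. on an open set meeting $F$. Such a set meets $\{\psi>0\}$ in positive measure. □

**Theorem 6.1:** *Let $K=\{u\ge\alpha\}$ with a constant $\alpha<0$. For every $\Omega$, $T$ and $N>0$, there is a nonempty open set of targets in $C(\bar\Omega)$ for which $\lambda\notin L^\infty(\Omega)$ and $\bar u\notin L^\infty(Q)$. In particular, this happens for some $y_d\in C^\infty(\bar\Omega)$.*

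**Proof:** The kernel $\int_0^Tk_{2s}(x,\xi)\,ds$ of $LL^*$ is lower semicontinuous. On the diagonal it exceeds $T/\operatorname{meas}\Omega$, by the Cauchy–Schwarz inequality. It therefore does so on $\bar B\times\bar B$ for some small ball $B\subset\Omega$.

Let $b\ge0$ be continuous, supported in $B$, with integral one. On $\bar B$, the function $LL^*b$ exceeds its mean $T/\operatorname{meas}\Omega$. Hence, for small $\eta>0$, the function $\zeta_0=L\big((L^*b-\eta)^+\big)$ has a positive minimum, attained only outside $\bar B$.

Apply Lemma 6.1 with

$$
\varphi_0=N\alpha+\kappa(b-\eta),\qquad \kappa=-N\alpha T/\min\zeta_0,\qquad \mathcal I=]-\infty,N\alpha[ .
$$

For the resulting targets, $\lambda$ is a nonzero function, so $E=\{\bar z=0\}$ has positive measure. Also $E\ne\bar\Omega$.

Suppose that $\psi=\varphi-N\alpha$ is bounded. We have $\psi^+\ne0$, because $\bar u\not\equiv\alpha$. By (4.2) and Lemma 6.2(i), for some $\gamma>0$,

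$$
\psi^+=S(T)w^+(T)+D\ge\gamma\quad\text{a.e. on }E. \tag{6.3}
$$

Near $E$ but outside it, $\psi=y_d-\bar z-N\alpha\le-\gamma$, after decreasing $\gamma$.

Since $\Omega$ is connected, the support of the measure $1_E\,dx$ has a boundary point in $\Omega$. A small ball around this point satisfies the hypotheses of Lemma 6.2(ii). So $D$ is essentially unbounded on $E$, which contradicts (6.3).

Thus $\psi$ is unbounded, and so is $\lambda$. Finally, $\psi^-$ is bounded and $N(\bar u(s)-\alpha)\to\psi^+$ in $L^2(\Omega)$ as $s\to0$. Hence $\bar u$ is unbounded too. □

A box $\{\alpha\le u\le\beta\}$, with $\alpha<0<\beta<\infty$, satisfies (b). It also satisfies $(H_\infty)$, with $V=\{\beta\}$. The next theorem therefore shows that the restriction $q<\infty$ in Theorem 3.1 is needed.

**Theorem 6.2:** *Let $\Omega$ and $N>0$ be given. For every small enough $T$ there is $\alpha\in]-1,0[$ with the following property. For $K=\{\alpha\le u\le\alpha+1\}$ and a nonempty open set of targets in $C(\bar\Omega)$, every $C(\bar\Omega)$-multiplier is nonzero and singular with respect to Lebesgue measure.*

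**Proof:** Let $f=\operatorname{Proj}_{[0,1]}$. We first construct $\psi_0\in C(\bar\Omega)$ such that $\zeta_0=Lf(L^*\psi_0)$ is not constant and attains its minimum only where $\psi_0>1$.

*Step 1: construction in $\mathbb R^n$.* Let $g_s$ be the Gauss kernel. Fix $\sigma\in]0,1[$ so small that $\chi=g_\sigma-2g_1+g_3$ is positive on some ball $\{|x|\le r_0\}$. Put $W(\cdot,s)=g_s*\chi$.

If $|x|^2\ge C(s+3)$, with $C$ large, the function $t\mapsto g_t(x)$ is increasing and convex on $]0,s+3]$. Then $W(x,s)>0$. Moreover,

$$
s^{1+n/2}W(\sqrt s\,\xi,s)\to(1+\sigma)\Delta g_1(\xi)\qquad(s\to\infty).
$$

So the radial sets $E_s=\{\xi;\ W(\sqrt s\,\xi,s)<0\}$ lie in a fixed ball for $s\ge1$. They converge in measure to the ball $E_\infty=\{\Delta g_1<0\}=\{|\xi|^2<2n\}$.

Therefore $H_s=g_1*1_{E_s}$ converges to $H_\infty=g_1*1_{E_\infty}$, uniformly together with its derivatives. The radial function $H_\infty$ has its unique maximum at $0$, tends to zero at infinity, and satisfies $\Delta H_\infty(0)<0$. As $\nabla H_s(0)=0$, there are $c,s_0>0$ such that

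$$
H_s(0)-H_s(\xi)\ge c\min(|\xi|^2,1)\qquad(s\ge s_0).
$$

Let

$$
U(x)=\int_0^{T_0}\big(g_s*1_{\{W(\cdot,s)<0\}}\big)(x)\,ds=\int_0^{T_0}H_s(x/\sqrt s)\,ds .
$$

For $T_0$ large and all $|x|\ge r_0$,

$$
U(0)-U(x)\ge c\int_{s_0}^{T_0}\min(r_0^2/s,1)\,ds-s_0\ge1 . \tag{6.4}
$$

*Step 2: transfer to $\Omega$.* We make two changes in the definition of $U$, each with an arbitrarily small uniform error.

First, we replace $1_{\{W<0\}}$ by $1-f(1+\kappa W)$ with $\kappa$ large. The error is small by dominated convergence, since $\{W<0,\ s\le T_0\}$ is bounded.

Second, assuming $0\in\Omega$, we replace both Gauss convolutions by the Neumann semigroup of $\ell\Omega$, with $\ell$ large. For continuous data vanishing at infinity, the difference of the two heat flows tends to zero uniformly on $\ell\bar\Omega\times[0,T_0]$. Indeed, by contraction it suffices to consider compactly supported data. Both flows are then small on the boundary, by (2.1) after scaling, and the maximum principle applies. We use this fact for $\chi$, then for $1-f(1+\kappa W(\cdot,s))$ at each $s$, and integrate in $s$ by dominated convergence.

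Now put $T=T_0/\ell^2$ and $\psi_0(x)=1+\kappa\chi(\ell x)$. If $\tilde U$ is the modified function, then $\zeta_0(x)=T-\ell^{-2}\tilde U(\ell x)$. By (6.4), $\psi_0$ has the required properties. Also $0<\min\zeta_0<T$.

*Step 3: the multipliers.* Apply Lemma 6.1 with

$$
\alpha=-\min\zeta_0/T,\qquad \beta=\alpha+1,\qquad \varphi_0=N(\alpha+\psi_0),\qquad \mathcal I=]N\beta,\infty[ .
$$

For the resulting targets, every multiplier is nonzero. By (2.4) with $h=\bar z$, it is carried by $E=\{\bar z=0\}$.

Let $x\in E\cap\Omega$. Since $L^*\varphi\ge L^*(y_d-\bar z)$, (2.5) shows that $\bar u=\beta$ near $x$ for small $s$. In the original time, continue the control by the value $\beta$ for $t>T$. Then $y_{\bar u}-\beta t$ solves the homogeneous heat equation near $(x,T)$. So $\bar z$ is analytic near $x$.

If $E$ had positive measure, the interior of $E\cap\Omega$ would therefore be nonempty and closed in $\Omega$. This would give $\bar z\equiv0$, which is excluded. Hence $E$ is a null set. □
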